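# Cascade source inference is PP-complete and inapproximable on the square lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

A snapshot of a cascade shows which nodes are active, but not which of them started it. Zhai, Wu and Xu proved that finding the most likely source under the Independent Cascade (IC) model is #P-hard in weighted directed networks. In this paper, their theorem is strengthened to a single fixed network and to approximation. First, on the square lattice with any fixed rational edge weight $p\in(0,1)$, recognizing a most likely source is shown to be PP-complete. On the same network, with $a$ active nodes and any fixed $\varepsilon>0$, it is NP-hard to come within a factor $2^{a^{1-\varepsilon}}$ of the maximum likelihood, although a factor $2^{O(a)}$ is easy. Then, this inapproximability is extended to an unknown starting time. Finally, for general networks, inapproximability is proven throughout the range $2\le\tau\le a-1$ of observation times, which is exactly the range not covered by known algorithms. All results concern worst-case snapshots.

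**Keywords:** Source inference; Independent Cascade model; PP-completeness; Hardness of approximation

## Introduction

When a rumor or an infection is noticed, the only evidence about its origin may be the set of nodes it has reached. A natural estimate of the source is the node that makes this snapshot most probable. Practical methods compute the estimate approximately, so it is important to know what an efficient method can guarantee.

Shah and Zaman [1] introduced maximum likelihood source estimation under the susceptible-infected model. For the IC model [2], statistical guarantees on trees and certain random graphs are given in [3] and [4]. The computational question was studied by Zhai, Wu and Xu [5]. Their Theorem 1 states that source inference is #P-complete, and its hardness proof is a Turing reduction from s-t connectedness. The reduction uses a nonplanar directed network in general, deterministic edges, and one weight tuned to exponential precision.

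That theorem does not exclude good approximations. In its instances, the likelihood of a node is the probability that the node reaches all others. Following the work of Feng, Fu and Guo [6] on two-terminal reliability, Chen and Liu [7] gave a fully polynomial randomized approximation scheme (FPRAS) for this probability. The hard instances of [5] can therefore be solved to any relative accuracy.

Hardness of approximation is known for related objectives. References [8] and [9] choose a set of sources whose cascade is close to the observation in expectation, and [10] reconstructs a cascade tree from temporal data. Qiu et al. [11] show that approximating the probability of a susceptible-infected-recovered snapshot is NP-hard, given a prior on the initial state. Exact hardness of reliability under a distance constraint is studied in [12]. To our knowledge, none of these works settles the approximability of the most likely single source, or its complexity on a fixed network.

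In this paper, we show that the difficulty needs neither a designed network nor designed weights. On the undirected square lattice with one fixed weight, the exact problem is PP-complete, and it is NP-hard even to get near a node of roughly maximum likelihood. Inapproximability of the likelihood persists when the starting time is unknown. For general networks, we determine the observation times at which approximation is possible. Several standard techniques are used: parsimonious planar reductions [13], grid drawings [14, 15], amplification of optimal solutions in a weighted count [16], and Selman's selection argument [17].

## Problem formulation

### Propagation model

A network is a directed graph $G(V,E)$ with weights $w_{i,j}\in(0,1]$. The source is active at time $0$. A node $i$ that has just become active tries once to activate each inactive successor $j$, and succeeds at the next step with probability $w_{i,j}$. Equivalently [2], each edge is independently *live* with probability equal to its weight and *dead* otherwise, and activation times are distances from the source along live edges.

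A network is *$p$-uniform* if it is undirected and every edge has weight $p$ in both directions. A cascade tests each undirected edge at most once, so one coin per undirected edge suffices. Throughout, $p\in(0,1)$ is a fixed rational, $q=1-p$, and $\varepsilon\in(0,1)$ is fixed. Implicit constants may depend on $p$ and $\varepsilon$. The *square lattice* is the $p$-uniform network on $\mathbb Z^2$ with nearest-neighbor edges, and *lattice distance* is $\ell_1$ distance.

### Source inference problem

We observe a finite set $A$ of active nodes at time $\tau$, and write $a=|A|$. The likelihood $L_\tau(s)$ is the probability that a cascade from $s$ has active set exactly $A$ at time $\tau$. A node $s$ is a *$\rho$-approximate source* if

$$L_\tau(s)\ge \rho^{-1}\max_x L_\tau(x),$$

and a *most likely source* if this holds with $\rho=1$. On the square lattice, the instance is just $\tau$ and the list of points of $A$.

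In a $p$-uniform network, let $\operatorname{out}(v)$ be the number of neighbors of $v$ outside $A$, and let $W=\prod_{v\in A}q^{\operatorname{out}(v)}$. Let $d$ denote distance in the live subgraph of $G[A]$. Every node activated before time $\tau$ must fail on all its edges leaving $A$. Hence, as in [5, Theorem 2], for $s\in A$,

$$L_\tau(s)=W\cdot\mathbb E\Big[I\big(\max_{v\in A}d(s,v)\le\tau\big)\prod_{v:\,d(s,v)=\tau}q^{-\operatorname{out}(v)}\Big],\tag{1}$$

where $I$ is the indicator function. Thus $L_\tau(s)>0$ exactly when all of $A$ is within distance $\tau$ of $s$ in $G[A]$. We call such a node *feasible*.

**Theorem 1.** *On the square lattice with weight $p$, the following hold.*

1. *Deciding whether a given node is a most likely source is PP-complete under polynomial-time many-one reductions. Membership in PP also holds for all finite directed networks with rational weights.*
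2. *Finding a node within lattice distance $a^{1-\varepsilon}$ of a most likely source is PP-hard, with one oracle query.*
3. *Finding a node within lattice distance $a^{1-\varepsilon}$ of some $2^{a^{1-\varepsilon}}$-approximate source is NP-hard.*

Hardness of search problems is under polynomial-time Turing reductions. Since $\mathrm P^{\mathrm{PP}}=\mathrm P^{\#\mathrm P}$, part 1 implies the hardness theorem of [5]. Our NP-hardness proofs also exclude bounded-error randomized polynomial-time algorithms, including Markov chain Monte Carlo methods, unless NP = RP.

Both exponents are optimal up to $\varepsilon$. Breadth-first search finds a feasible node $s$ whenever one exists. Requiring its search tree to be live gives $L_\tau(s)\ge p^{a}q^{4a}$, so $s$ is a $2^{O(a)}$-approximate source. It is also within distance $a$ of every node of $A$.

The theorem is proven by building a snapshot with two feasible nodes whose likelihoods encode two numbers of satisfying assignments. Pendant paths impose deadlines that make the undirected cascade follow a directed acyclic graph, and chains of unit squares make early arrival exponentially unlikely. The details are in Appendix 1.

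## Role of the observation time

### Unknown starting time

When nothing is known about $\tau$, Algorithm 3 of [5] aims to maximize

$$U(s)=\sum_{\tau=0}^{a}L_\tau(s).$$

Another natural objective is $\max_\tau L_\tau(s)$. Both allow late observation times, at which the deadlines used for Theorem 1 disappear. Nevertheless, the problem stays hard.

**Theorem 2.** *On the square lattice with weight $p$, it is NP-hard to find a node maximizing $U$ within a factor $2^{a^{1-\varepsilon}}$. The same holds for the objective $\max_\tau L_\tau(s)$.*

The proof is given in Appendix 2.

### Known starting time in general networks

Two ranges of $\tau$ are easy in every finite directed network with rational weights. For $\tau\le1$, the likelihood is an explicit product. For $\tau\ge a$, it is a factor independent of $s$ times the probability that $s$ reaches all of $A$ in $G[A]$. This probability has an FPRAS [7, Appendix C.4], which yields a $(1+\varepsilon)$-approximate source in randomized polynomial time. The next theorem covers all remaining times.

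**Theorem 3.** *Let $t$ be an integer function computable in time polynomial in $a$, with $2\le t(a)\le a-1$ for all $a\ge3$. On finite $p$-uniform networks with $\tau=t(a)$, it is NP-hard to find a $2^{|E|^{1-\varepsilon}}$-approximate source. Moreover, for every fixed $\tau\ge2$, recognizing a most likely source in such networks is PP-complete.*

The proof is given in Appendix 3.

## Conclusion

Source inference in the IC model is PP-complete on the uniformly weighted square lattice, and efficient algorithms cannot substantially improve on the worst-case guarantee of an arbitrary feasible node unless NP = RP. Under the same assumption, the approximable observation times in general networks are exactly $\tau\le1$ and $\tau\ge a$. Our snapshots are specially constructed, so these results do not conflict with good performance on typical cascades.

## Appendix 1

### Proof of Theorem 1

For a Boolean formula $F(y,x_1,\dots,x_n)$ and $b\in\{0,1\}$, let $N_b$ be the number of satisfying assignments with $y=b$. We convert $F$ into a planar covering problem, then into an acyclic graph, and then into a subset of $\mathbb Z^2$.

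A *triple system* consists of variables and $m$ clauses, each a set of three distinct variables. A *solution* is a set of variables meeting every clause exactly once. Let $o_x$ be the number of clauses containing $x$, and put $o(S)=\sum_{x\in S}o_x$. The first lemma is a variant of the planar reductions in [13].

**Lemma 1.** *From $F$, one can construct in polynomial time a triple system whose variable-clause incidence graph is connected and planar, and which has two disjoint clauses. It has variables $y_0,y_1$ such that every solution contains exactly one of them, and exactly $N_b$ solutions omit $y_b$.*

*Proof.* Adding tautologies, assume that $F$ mentions all its variables. Build a circuit of two-input NOR gates computing $F$ and $y_1=\operatorname{NOR}(y,y)$, and put $y_0=y$. Draw all wires upward and replace each crossing by the standard planar crossover [18]: four NOR gates compute XNOR, and three XNORs exchange two wires. The circuit is now plane, and the two wires entering any gate are consecutive around it.

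Take a variable for each input and each gate. For each gate $z=\operatorname{NOR}(u,v)$, add three fresh variables and the clauses

$$\{u,z,\alpha\},\qquad\{v,z,\beta\},\qquad\{\alpha,\beta,\omega\}.$$

For $(u,v)=(0,0),(1,0),(0,1),(1,1)$, the unique extensions $(z,\alpha,\beta,\omega)$ are $(1,0,0,1)$, $(0,0,1,0)$, $(0,1,0,0)$ and $(0,0,0,1)$. To preserve planarity, put the first two clauses on the incoming wires, and draw the remaining new nodes in the angle between these wires.

For the output $f$ of $F$, add $\{f,\alpha,\beta\}$, $\{f,\beta,\omega\}$ and $\{f,\alpha,\omega\}$, again with fresh variables. These clauses force $f=1$ and $\alpha=\beta=\omega=0$. Their incidence graph is planar and is attached at one node. Solutions now correspond bijectively to satisfying assignments. Any output clause is disjoint from the third clause of any gate. □

Replace each clause node by a triangle on its three variables, keeping parallel edges. This gives a connected plane loopless multigraph $H$ with $3m$ edges and at most $3m$ vertices. A vertex cover $S$ of $H$ contains at least two variables of each clause $C$, so

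$$o(S)=\sum_C|C\cap S|\ge2m.\tag{2}$$

Equality holds exactly when the complement of $S$ is a solution. In that case, exactly $2m$ edges of $H$ have just one end in $S$.

The cascade has to reach every variable without crossing an edge of $H$. The next lemma routes it through the nodes that will test the covering constraints.

**Lemma 2.** *One can construct in polynomial time a simple planar acyclic digraph $D$, whose nodes are a root, the vertices of $H$, a node $z_e$ for each edge $e$ of $H$, and auxiliary nodes, with the following properties.*

1. *There is a level function $\lambda$ that is zero at the root and increases by one along every arc.*
2. *The root has in-degree $0$ and degree at most $2$. Each $z_e$ has in-degree $2$, all other nodes have in-degree $1$, and all degrees are at most $3$.*
3. *Traced backward through auxiliary nodes, the two arcs entering $z_e$ lead to the two ends of $e$. The arc entering a vertex of $H$ leads in the same way to the root or to some $z_e$.*

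*Proof.* The dual of $H$ is connected. So we can order the faces $f_1,f_2,\dots$ such that each $f_i$ with $i>1$ shares an edge $e_i$ with an earlier face. The edges $e_i$ are distinct. Let $i(x)$ be the index of the first face incident with the vertex $x$.

Place $z_e$ in the middle of $e$, and direct both halves of $e$ toward it. Place a node $h_i$ inside $f_i$, with $h_1$ as the root. Add the arcs $z_{e_i}\to h_i$ for $i>1$ and $h_{i(x)}\to x$ for all $x$. The new arcs form one star in each face, so the graph is planar.

Give $h_i$ rank $3i$, give $x$ rank $3i(x)+1$, and give $z_e$ with $e=xx'$ rank $3\max\{i(x),i(x')\}+2$. Both ends of $e_i$ lie on a face earlier than $f_i$. Hence every arc increases the rank, and the graph is acyclic.

While some node has more than two outgoing arcs, move two consecutive ones to a new auxiliary child. This preserves planarity. Finally, let $\lambda(v)$ be the length of a longest directed path from the root to $v$, and subdivide each arc $uv$ into $\lambda(v)-\lambda(u)$ arcs. □

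A *link* of length $\ell$ with $k$ squares consists of a path of length $\ell$, called its *rail*, together with a new three-edge path parallel to each of $k$ disjoint rail edges.

**Lemma 3.** *For a simple planar graph $\Gamma$ of maximum degree at most $4$, one can compute in polynomial time a polynomially bounded integer $M\ge1$ with the following property. Let $r\ge1$, and prescribe for each edge an even length in $[16Mr,4r^2]$ and at most $r$ squares. In time polynomial in $|\Gamma|$ and $r$, one can construct an induced subgraph of $\mathbb Z^2$ that is obtained from $\Gamma$ by replacing each edge with a link having the prescribed parameters.*

*The nodes of $\Gamma$ are at lattice distance at least $16r$ from each other. At distance less than $4r$ from any of them, the subgraph consists only of straight segments leaving that node.*

*Proof.* By [14, 15], $\Gamma$ can be drawn in polynomial time in a grid of polynomial area, with nodes as lattice points and edges as lattice paths that meet only at common ends. Let $M$ be the largest path length, and scale the drawing by $16r$.

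Choose one scaled unit segment on each edge, and use coordinates in which it is $[0,16r]\times\{0\}$. To create $k$ squares, add the points $(4r+3i,1)$ and $(4r+3i+1,1)$ for $0\le i<k$. To lengthen the rail, for $0\le i<r$ replace the segment from $(8r+4i,0)$ to $(8r+4i+2,0)$ by the other three sides of a rectangle above it, of height between $0$ and $2r$. Together these detours can add any even length in $[0,4r^2]$, which suffices.

All new points lie in $[4r,12r]\times[0,2r]$, hence within distance $6r$ of the midpoint of the segment. The open $\ell_1$ balls of radius $8r$ around the midpoints of scaled unit segments are disjoint, and each meets only its own segment. So no unintended adjacency is created, and the last two assertions also follow. □

**Algorithm 1: Conversion from a formula to a lattice snapshot**

**Input:** Formula $F$; integer $K\ge1$. **Output:** $A,\tau,s_0,s_1$.

1. Construct $D$ by Lemmas 1 and 2, and let $\nu\ge3m$ be its number of nodes.
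2. Take a four-cycle $s_0,g,s_1,g'$ and two copies $D_0,D_1$ of $D$. Identify the root of $D_b$ with $s_{1-b}$. Attach a pendant edge, called a *tail*, to $g$, to $g'$, and to each non-root node of each copy. Let $\Gamma$ be the underlying undirected graph. It is planar and has maximum degree at most $4$.
3. Obtain $M$ from Lemma 3. Put $r=24\nu MK$, $\ell=16Mr$, $\Delta=4\nu\ell$ and $\tau=2\Delta$.
4. Give every arc of $D_0$ and $D_1$ length $\ell$. Give the arc entering each vertex $x$ of $H$ exactly $Ko_x$ squares. No other edge gets squares.
5. Give each cycle edge length $\Delta/2$, and the tails at $g,g'$ length $3\Delta/2$.
6. The *checks* of $D_b$ are its nodes $z_e$ and its node $y_b$. Put $\sigma_v=1$ for checks and $\sigma_v=6mK+1$ for other non-root nodes. Give the tail at $v$ length $\Delta-\lambda(v)\ell-\sigma_v$.
7. Apply Lemma 3, drawing each tail of odd length one edge longer and then deleting its last node. Let $A$ be the resulting node set.

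Lemma 3 applies because $Ko_x\le r$, $\sigma_v\le\ell$, and all lengths lie in $[\ell,6\nu\ell]\subseteq[16Mr,4r^2]$.

**Lemma 4.** *Put $\gamma=(p+3q)/(p+4q)<1$ and $\delta=32^m\gamma^K$. Algorithm 1 runs in time polynomial in $|F|$ and $K$, and its output has the following properties.*

1. *$a\le\operatorname{poly}(m)\,K$, and $s_0,s_1$ are at lattice distance at least $16K$.*
2. *No node other than $s_0,s_1$ is feasible.*
3. *There is $c>0$ such that $|L_\tau(s_b)/c-N_b|\le\delta$ for both values of $b$.*

*Proof.* There are $O(\nu)$ links, each with $O(\nu\ell)$ nodes, so $a=O(\nu^3M^2K)$. Lemma 3 gives the distance bound. The tips of the tails at $g$ and $g'$ are at distance $4\Delta=2\tau$ in $G[A]$. A feasible node must be the midpoint of a shortest path between them, which gives property 2.

*Isolating one copy.* Let the *body* $B_b$ be the union of the links replacing the arcs of $D_b$. It has fewer than $2\nu$ links of at most $2\ell$ nodes each, hence fewer than $\Delta$ nodes. We claim that all of $A$ is within live distance $\tau$ of $s_b$ exactly when the following conditions hold.

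- (T1) All tail edges are live.
- (T2) Both cycle links at $s_b$ are entirely live, and at most one other cycle edge is dead.
- (T3) The live subgraph of $B_{1-b}$ is connected.
- (T4) The live subgraph of $B_b$ is connected, and every non-root node $v$ of $D_b$ is within live distance $\lambda(v)\ell+\sigma_v$ of the root of $D_b$.

Conditions (T1)–(T3) and the connectivity in (T4) are forced by the need to reach every node and to reach the tips at $g,g'$ in time. Given these, $s_{1-b}$ is at distance exactly $\Delta$ from $s_b$. All nodes of the cycle, of both bodies, and of the tails of $D_{1-b}$ are at distance less than $\tau$. The tip of the tail at $v\in D_b$ is at distance

$$\tau+d(s_{1-b},v)-\lambda(v)\ell-\sigma_v,\tag{3}$$

which proves the claim.

Every traversal of a body link has even length and $\sigma_v$ is odd, so (3) never equals $\tau$. Thus the only nodes at distance exactly $\tau$ are the two tips at $g,g'$, and the product in (1) is a constant independent of $b$. The four conditions concern disjoint sets of edges, so they are independent.

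Considering only the live edges of a link, call it *bad* if some node is connected to neither end, *open* if all its nodes are connected, and *cut* otherwise. Call an open link *fast* if its whole rail is live. A link is a chain of blocks, each an edge or a square. It is open when all blocks are open, and cut when one block is cut and the others are open. The probabilities of these states therefore depend only on the length and the number of squares.

A body is connected exactly when no link is bad and the open links connect the nodes of $D$. So the probability of (T3) does not depend on $b$. The same is clear for (T1) and (T2). Writing $\mathcal E_b$ for the event (T4), we obtain

$$L_\tau(s_b)=c_1\Pr(\mathcal E_b),\tag{4}$$

with $c_1>0$ independent of $b$.

*Deadlines orient the links.* Let $\Omega$ be the event that no link of $B_b$ is bad and every non-root node of $D_b$ has an open incoming link. Its probability is positive and independent of $b$. We claim that $\mathcal E_b$ holds exactly when $\Omega$ holds and every check is reached from the root by a directed path of fast links.

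Suppose $\mathcal E_b$ holds. Connectivity excludes bad links. A simple path from the root to $v$ that traverses some link backward has length at least $(\lambda(v)+2)\ell$, which exceeds the deadline. So a shortest live path to $v$ traverses only forward links, all of them open. If $v$ is a check, the path cannot use the long side of a square, since this adds two steps. Its links are then fast.

Conversely, under $\Omega$, induction on the level gives a directed path of open links to every $v$. The body has $3mK$ squares, so $v$ is within distance $\lambda(v)\ell+6mK$. A directed path of fast links gives distance $\lambda(v)\ell$. Since no link is bad, the body is connected. This proves the claim.

*Computing the probability.* The event $\Omega$ imposes a separate condition on the incoming links of each node, so these groups of links remain independent given $\Omega$. Their conditional distributions are as follows.

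- The link entering an auxiliary node is open and has no squares, so it is fast.
- The link entering a vertex $x$ of $H$ is open. A connected square has a live rail edge with probability $(p^4+3p^3q)/(p^4+4p^3q)=\gamma$. So the link is fast with probability $\eta^{o_x}$, where $\eta=\gamma^K$.
- At least one of the two identical links entering $z_e$ is open, and hence fast. A specified one is open with a probability $\theta\in[1/2,1]$ that depends on neither $e$ nor $b$.

Let $S$ be the set of vertices of $H$ whose incoming link is fast. All checks are reached by directed fast paths exactly when $y_b\in S$ and every $z_e$ has an open incoming link that traces back to a member of $S$. Necessity follows from property 3 of Lemma 2. Sufficiency follows by induction on the level, because each member of $S$ traces back to the root or to a check of lower level.

Let $k(S)$ count the edges of $H$ with exactly one end in $S$. We have shown that

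$$\Pr(\mathcal E_b\mid\Omega)=\sum_{\substack{S\text{ vertex cover of }H\\ y_b\in S}}\eta^{o(S)}\,\theta^{k(S)}\prod_{x\notin S}(1-\eta^{o_x}).\tag{5}$$

Divide (5) by $(\eta\theta)^{2m}$. By Lemma 1 and (2), exactly $N_b$ terms have $o(S)=2m$, and each of them now lies in $[1-3m\eta,1]$. Every other term is at most $\eta\theta^{-2m}\le4^m\eta$. There are at most $8^m$ terms, and $3m\le4^m$. So the quotient differs from $N_b$ by at most $32^m\eta$. With (4), this proves property 3. □

*Proof of Theorem 1.* For rational weights, $L_\tau(s)$ times the product of the denominators of the weights is a #P function. On the lattice, only edges meeting $A$ need to be included. Hence each comparison $L_\tau(s)\ge L_\tau(x)$ is in PP. Since PP is closed under polynomial-time truth-table reductions [19], the conjunction over all $x\in A$ is in PP.

For hardness, recall that $a\le\operatorname{poly}(m)K$. Taking $K$ to be a sufficiently large polynomial in $m$ makes both $m$ and $a^{1-\varepsilon}$ smaller than any prescribed constant fraction of $K$. We can therefore ensure

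$$a^{1-\varepsilon}\le K,\qquad \delta\cdot2^{a^{1-\varepsilon}}\le1/4.\tag{6}$$

In particular, no node is within lattice distance $a^{1-\varepsilon}$ of both $s_0$ and $s_1$.

It is PP-complete to decide whether a formula $f(x)$ in $n\ge1$ variables has more than $2^{n-1}$ satisfying assignments [20]. With one extra variable $z$, let $F(1,x,z)=f(x)$, and let $F(0,x,z)$ be true when $z=0$ or $x=(0,\dots,0)$. Then $N_1$ is twice the number of satisfying assignments of $f$, and $N_0=2^n+1$. So $N_1\ne N_0$, and $N_1>N_0$ exactly for yes-instances. By Lemma 4 and (6), the unique most likely source is $s_1$ for yes-instances and $s_0$ otherwise. This proves parts 1 and 2.

For part 3, let $F$ be any formula. If $N_b\ge1$ and $N_{1-b}=0$, then

$$\frac{L_\tau(s_{1-b})}{L_\tau(s_b)}\le\frac{\delta}{1-\delta}<2^{-a^{1-\varepsilon}},$$

so $s_b$ is the only $2^{a^{1-\varepsilon}}$-approximate source. Query the oracle, and set $y=b$ for the node $s_b$ nearer to its answer, breaking ties arbitrarily. If $F$ is satisfiable, it remains satisfiable. As in [17], repeating this for every variable and checking the final assignment decides satisfiability. For a randomized algorithm, a majority vote at each step gives NP = RP. □

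## Appendix 2

### Proof of Theorem 2

We add many leaves whose factor in (1) restores the deadlines.

We use the standard H-tree layout. Let $T_0$ be a point. Form $T_{k+1}$ from a letter H with center $(0,0)$ and tips $(\pm2^{k+1},\pm2^{k+1})$ by centering a copy of $T_k$ at each tip. By induction, $T_k$ is an induced lattice tree contained in $[-2^{k+1}+2,\,2^{k+1}-2]^2$, and it meets the vertical axis only at its center. For $k\ge1$, it has $Q=4^k$ leaves, all at depth $4(2^k-1)$, and $O(Q)$ nodes.

Let $a_0$ be the size of the snapshot from Algorithm 1. Choose the least $k\ge1$ with

$$q^{3Q}\le p^{2a_0}\gamma^K.\tag{7}$$

Then $Q=O(a_0)=O(\nu^3M^2K)$, so $2^{k+2}\le r$ when $K$ is a sufficiently large polynomial in $m$. In Algorithm 1, shorten the tails at $g,g'$ by $4(2^k-1)$. Center a copy of $T_k$ at the end of each, rotated so that the tail arrives along its vertical axis. By Lemma 3, this creates no unintended adjacency. The new snapshot has $a=O(a_0)$ nodes. Each tree leaf is at distance $3\Delta/2$ from its node $g$ or $g'$, and has three inactive neighbors.

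Let $\mathcal T_b$ be the event (T1)–(T4), with tree edges counted as tail edges, and put $\Lambda_b=L_{2\Delta}(s_b)$. The proof of Lemma 4 applies, with the $2Q$ tree leaves as the nodes at distance exactly $2\Delta$. It gives, for some $c'>0$,

$$\Lambda_b=Wq^{-6Q}\Pr(\mathcal T_b),\qquad|\Lambda_b/c'-N_b|\le\delta.$$

Let $P$ be the probability that all edges of both trees are live. There are at most $2a_0$ other edges in $G[A]$, and $\mathcal T_b$ holds when all edges are live. Hence

$$\Lambda_b\ge Wq^{-6Q}Pp^{2a_0}.\tag{8}$$

Now let $x\in A$ be arbitrary. Summing (1) over $\tau$ gives

$$U(x)\le(a+1)\,W\,\mathbb E\Big[I(\text{the live graph on }A\text{ is connected})\prod_{v\text{ farthest from }x}q^{-\operatorname{out}(v)}\Big].\tag{9}$$

Each link contains $O(1)$ nodes at any given live distance from $x$. Indeed, the final portion of a shortest path to such a node runs inside the link from one of its ends or from $x$, and the link is a chain of blocks with at most four nodes each. So nodes outside the trees contribute at most $2^{O(\nu)}$ to the product. Inside the trees, only leaves can be farthest from $x$. We split the expectation into two cases.

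Suppose that at most one tree contains farthest leaves. By (7) and (8), such outcomes contribute to (9) at most

$$(a+1)2^{O(\nu)}WPq^{-3Q}\le(a+1)2^{O(\nu)}\gamma^K\min\{\Lambda_0,\Lambda_1\}.$$

Suppose that both trees contain farthest leaves. Then $x$ is in neither tree nor in the tails at $g,g'$, since otherwise the leaves of the opposite tree would be strictly farther. Hence $d(x,g)=d(x,g')$. So neither of the two shortest paths passes through the end of the other. They must leave the cycle node nearest to $x$ in opposite directions, and this node must be $s_0$ or $s_1$.

Say it is $s_b$. Then $x$ lies on *side $b$*, by which we mean $B_{1-b}$ together with its tails, and both cycle links at $s_b$ are live. The largest distance from $x$ is $d(x,s_b)+2\Delta$. Consequently, all nodes outside side $b$ are within $2\Delta$ of $s_b$. Together with connectivity, this implies $\mathcal T_b$. These outcomes therefore contribute at most $(a+1)2^{O(\nu)}\Lambda_b$, and only when $x$ is on side $b$.

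If $N_b\ge1$, $N_{1-b}=0$ and $\delta\le1/2$, it follows that every $x$ outside side $b$ satisfies

$$\max_\tau L_\tau(x)\le U(x)\le(a+1)2^{O(\nu)}(\gamma^K+2\delta)\,\Lambda_b.$$

Here we used that $L_\tau$ is constant for $\tau\ge a$. Both objectives are at least $\Lambda_b$ at $s_b$, since $2\Delta\le a$. For a sufficiently large polynomial $K$, the coefficient of $\Lambda_b$ is less than $2^{-a^{1-\varepsilon}}$. So any approximate maximizer lies on side $b$. This selects a value of $y$ that preserves satisfiability, and we finish as in Theorem 1. □

## Appendix 3

### Proof of Theorem 3

We give one reduction for short times and another for long times. Each can be padded to prescribed values of $a$ and $\tau$.

*Short times.* Start with the incidence graph from Lemma 1, with $n$ variables, and write $y=y_0$. Add adjacent nodes $s_0,s_1$, each with a private leaf. Join $s_1$ to all variables, and $s_0$ to all variables except $y$. These nodes are active, and we let $n_1$ be their number. Give each variable $x\ne y$ exactly $Ko_x+1$ private inactive neighbors, and give $y$ exactly $Ko_y$. First take $\tau=2$.

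A feasible node is within distance $2$ of both private leaves, so it is $s_0$, $s_1$ or a variable. Every variable misses some clause, and is at distance at least $3$ from it. So only $s_0,s_1$ can be feasible.

For source $s_b$, the edge $s_0s_1$ and both leaf edges must be live. Let $T$ be the set of variables activated at time $1$. A variable $x\ne y$ contributes the factor $pq^{Ko_x+1}$ if $x\in T$. Otherwise it must be activated by $s_{1-b}$, and contributes $qp$. If $b=0$, then $y\notin T$ and $y$ contributes $p$. If $b=1$, then $y$ must be in $T$ and contributes $pq^{Ko_y}$. Including the clause nodes, we get

$$L_2(s_b)=p^4(pq)^{n-1}\sum_{T:\,I(y\in T)=b}q^{K o(T)}\prod_C\big(1-q^{|C\cap T|}\big).$$

A nonzero term has $o(T)\ge m$, with equality exactly for solutions. Each solution contributes $q^{Km}p^m$, and every other term is at most $q^{K(m+1)}$. Hence, for some $c>0$ independent of $b$,

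$$0\le L_2(s_b)/c-N_b\le(8/p)^mq^K.\tag{10}$$

Now let $\tau\ge2$ and $a\ge(\tau-1)n_1$. Attach a path of $\tau-2$ new active nodes to every active node, and move that node's inactive neighbors to the end of the path. Add active leaves at $s_0$ until there are $a$ active nodes. The original nodes must still be reached by time $2$, and their likelihoods are multiplied by $p^{a-n_1}$. No new node is feasible, because no original node is adjacent to all the others.

Thus (10) persists, with $|E|\le\operatorname{poly}(a)K$. For a sufficiently large polynomial $K$, the selection argument of Theorem 1 decides satisfiability from $2^{|E|^{1-\varepsilon}}$-approximate sources. For fixed $\tau$, the majority reduction of Theorem 1 proves PP-completeness.

*Long times.* Hamiltonian cycle is NP-complete for cubic graphs [21]. By deleting each edge in turn, it suffices to find a Hamiltonian path from $u$ to $z$, when one exists, in a graph $J$ of maximum degree $3$ with $\deg u\le2$. We show how to choose a correct second node. Deleting $u$ and repeating then produces a path, which is checked at the end.

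The choice is forced unless $u$ has two neighbors $u_0,u_1$ different from $z$. In that case, replace $u$ by a six-cycle with opposite nodes $\alpha_0,\alpha_1$, and join $\alpha_b$ to $u_b$. Let $n_2$ be the number of nodes obtained, and suppose $n_2\le\tau\le a-1$.

Attach to $z$ a path of $\tau+1-n_2$ new nodes ending in $z^*$. Call the resulting graph on $\tau+1$ nodes the *core*. Attach $a-\tau-1$ further leaves to $z$. All these nodes are active. Finally, give $z^*$ exactly $K$ inactive neighbors. There are at most $2a$ edges within $A$, so $|E|\le2a+K$.

By (1), $L_\tau(x)\le q^K$ unless $G[A]$ has a simple path of length $\tau$ from $x$ to $z^*$. Such a path cannot start at one of the further leaves, so it is a Hamiltonian path of the core. If it exists, then $L_\tau(x)\ge(pq)^{2a}$, by considering the outcome in which only this path and the leaf edges are live in $G[A]$. Choose a polynomial $K$ with

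$$q^K2^{|E|^{1-\varepsilon}}<(pq)^{2a}.$$

A Hamiltonian path of $J$ from $u$ to $z$ yields a Hamiltonian path of the core ending at $z^*$. When one exists, every approximate source must therefore be the start of such a path in the core.

The six-cycle is attached by only two edges, and it has no Hamiltonian path from $\alpha_0$ to $\alpha_1$. So the path starts in the six-cycle and leaves it exactly once, say along $\alpha_bu_b$. It starts at a cycle neighbor of $\alpha_b$ and contains a Hamiltonian path of $J-u$ from $u_b$ to $z$. Since $\alpha_0$ and $\alpha_1$ have no common cycle neighbor, the approximate source determines a correct second node $u_b$.

*Combining the reductions.* Given a formula, compute a cubic graph that is Hamiltonian exactly when the formula is satisfiable. Let $n_0\ge2$ be a polynomial upper bound on all values of $n_1$ and $n_2$ that can arise in the two procedures. Set $a=n_0^2$ and $\tau=t(a)$. If $\tau\le n_0$, then $(\tau-1)n_1\le a$ and the first procedure applies. Otherwise $n_2\le\tau\le a-1$ and the second applies. In both cases, satisfiability is decided using only instances with $\tau=t(a)$. □

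## References

1. Shah, D, Zaman, T: Rumors in a network: who's the culprit? IEEE Trans. Inf. Theory **57**(8), 5163–5181 (2011)
2. Kempe, D, Kleinberg, J, Tardos, É: Maximizing the spread of influence through a social network. In: KDD, pp. 137–146 (2003)
3. Zhu, K, Ying, L: Source localization in networks: trees and beyond. arXiv:1510.01814 (2015)
4. Berenbrink, P, Hahn-Klimroth, M, Kaaser, D, Krieg, L, Rau, M: Inference of a rumor's source in the independent cascade model. In: UAI (2023). arXiv:2205.12125
5. Zhai, X, Wu, W, Xu, W: Cascade source inference in networks: a Markov chain Monte Carlo approach. Comput. Soc. Netw. **2**, 17 (2015)
6. Feng, W, Fu, Y, Guo, H: Approximating two-terminal network reliability. arXiv:2608.02523 (2026)
7. Chen, X, Liu, K: An FPRAS for counting common bases of two matroids. arXiv:2610.06724 (2026)
8. Lappas, T, Terzi, E, Gunopulos, D, Mannila, H: Finding effectors in social networks. In: KDD, pp. 1059–1068 (2010)
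9. Nguyen, HT, Ghosh, P, Mayo, ML, Dinh, TN: Multiple infection sources identification with provable guarantees. arXiv:1608.06492 (2016)
10. Zong, B, Wu, Y, Singh, AK, Yan, X: Inferring the underlying structure of information cascades. In: ICDM (2012). arXiv:1210.3587
11. Qiu, R, Wang, D, Ying, L, Poor, HV, Zhang, Y, Tong, H: Reconstructing graph diffusion history from a single snapshot. In: KDD (2023). arXiv:2306.00488
12. Canale, E, Romero, P: Diameter constrained reliability: computational complexity in terms of the diameter and number of terminals. arXiv:1404.3684 (2014)
13. Hunt, HB, Marathe, MV, Radhakrishnan, V, Stearns, RE: The complexity of planar counting problems. SIAM J. Comput. **27**(4), 1142–1167 (1998)
14. Valiant, LG: Universality considerations in VLSI circuits. IEEE Trans. Comput. **30**(2), 135–140 (1981)
15. Tamassia, R, Tollis, IG: Planar grid embedding in linear time. IEEE Trans. Circuits Syst. **36**(9), 1230–1234 (1989)
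16. Jerrum, MR, Valiant, LG, Vazirani, VV: Random generation of combinatorial structures from a uniform distribution. Theor. Comput. Sci. **43**, 169–188 (1986)
17. Selman, AL: P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. Math. Syst. Theory **13**, 55–65 (1979)
18. McColl, WF: Planar crossovers. IEEE Trans. Comput. **30**(3), 223–225 (1981)
19. Fortnow, L, Reingold, N: PP is closed under truth-table reductions. Inf. Comput. **124**(1), 1–6 (1996)
20. Gill, J: Computational complexity of probabilistic Turing machines. SIAM J. Comput. **6**(4), 675–695 (1977)
21. Garey, MR, Johnson, DS, Tarjan, RE: The planar Hamiltonian circuit problem is NP-complete. SIAM J. Comput. **5**(4), 704–714 (1976)
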